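\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}

\title{On sharp bounds for positive circulant embeddings\\ and splittings of Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sharp bound for the circulant embedding problem. A Hermitian positive definite Toeplitz matrix of order $n$ and condition number $\kappa>1$ is the leading submatrix of a positive semi-definite circulant of order $M$ whenever
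\[
M\ \ge\ \frac{\pi(n-1)}{2\arctan \kappa^{-1/2}}\ \sim\ \frac{\pi}{2}(n-1)\sqrt{\kappa}.
\]
For $M=k(n-1)$, with $k\ge3$ an integer, the resulting threshold $\kappa\le\cot^2(\pi/2k)$ is best possible. The best earlier general bound that we know is $O(n^{5/4}\sqrt\kappa)$. An explicit construction attains the same threshold for block Toeplitz matrices, and a sharp analogue for multilevel matrices that satisfy a two-sided extendability condition. For an individual scalar matrix, we show that one Lyapunov inequality decides whether it has a nonnegative representing measure on every node set whose gaps are at most a given number less than $\pi/(n-1)$.

These results determine the reach of the positivity hypothesis used for circulant and skew-circulant splitting (CSCS) iterations. The largest condition number that guarantees, for all $n$, a splitting into $k$ positive definite $\omega$-circulants with $\omega^k=1$ is $\cot^2(\pi/2k)$. With $O(\sqrt\kappa)$ factors, a CSCS-type iteration converges for every positive shift on every Toeplitz Sylvester equation whose operator has a positive definite Hermitian part of condition number $\kappa$.
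\end{abstract}

\section{Introduction}
Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{m\times m}$ be Toeplitz matrices. The Sylvester equation
\begin{equation}\label{syl}
AX+XB=C
\end{equation}
with such coefficients comes, for instance, from separable discretizations of convection-diffusion problems. Liu, Zhang, Ferreira and Zhang \cite{Liu}, building on Ng's method for linear systems \cite{Ng}, write each coefficient as a circulant plus a skew-circulant matrix. They then alternate between two equations that the fast Fourier transform (FFT) makes diagonal. This CSCS iteration converges for all positive shifts if the four splitting factors are positive semi-definite and one of them is positive definite. The hypothesis concerns the factors. It does not tell us which positive definite equations are covered, or what can be done for the others.

This question is a case of an older problem. Up to moving a multiple of the identity from one factor to the other, the two factors of $A$ are positive semi-definite exactly when the Hermitian part of $A$ is the leading submatrix of a positive semi-definite circulant of order $2n$. A circulant of order $kn$ corresponds in the same way to a splitting with $k$ factors. Such \emph{circulant embeddings} are the basis of exact FFT simulation of stationary Gaussian processes and fields \cite{DH,DN,WC}, where their order determines the cost of a sample. They also decide the feasibility of periodic covariance extension problems \cite{CFPP1,LP}.

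Earlier work on the order of the embedding follows two lines. The first treats particular covariances, such as convex decreasing ones \cite{DN} and those of Mat\'ern type \cite{BGNS,GKNSS}. The second treats an arbitrary positive definite Toeplitz matrix of order $n$ and condition number $\kappa$. Dembo, Mallows and Shepp \cite{DMS} proved in 1989 that order $O(n^2\kappa)$ suffices. Newsam and Dietrich \cite{ND} lowered this to $O(n^{5/4}\sqrt\kappa)$ in 1994, and showed that the technique of \cite{DMS} can give no more. We know of no later improvement. For block matrices, embeddings of all sufficiently large orders exist \cite{CFPP1}, and the real scalar case $n=2$ is described completely in \cite{CFPP2}.

In this paper we find the true order and the sharp constant. Put
\begin{equation}\label{chi}
\chi(\kappa)=\frac{\pi}{2\arctan\kappa^{-1/2}},\qquad\text{so that}\qquad
\cos\frac{\pi}{\chi(\kappa)}=\frac{\kappa-1}{\kappa+1},\qquad
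\frac\pi2\sqrt\kappa\le\chi(\kappa)\le2\sqrt\kappa
\end{equation}
for $\kappa\ge1$. Let $M^\star(n,\kappa)$ be the least order from which on every Hermitian positive definite Toeplitz matrix of order $n$ and condition number at most $\kappa$ has a positive semi-definite circulant embedding. For $n\ge2$ and $\kappa>1$ we prove that
\begin{equation}\label{main}
(\chi(\kappa)-1)(n-1)\ <\ M^\star(n,\kappa)\ \le\ \lceil\chi(\kappa)(n-1)\rceil .
\end{equation}
For $n\ge3$, some real symmetric matrices in this class have no embedding of any order up to $n\sqrt{\kappa-1}/13$.

The upper bound has two proofs, and each gives something that the other does not. The first is a construction (Theorem \ref{construct}). It requires rounding $\chi(\kappa)$ up to an integer, but it applies to blocks of any size. It also applies, with a sharp constant, to multilevel matrices $T$ for which $T-\lambda I$ and $\Lambda I-T$ are covariance matrices of stationary fields. The second proof, for scalar one-level matrices, is an exact criterion (Theorem \ref{lyap}). It shows that a Lyapunov inequality is equivalent to the existence of nonnegative quadrature weights on all node sets with a prescribed bound, less than $\pi/(n-1)$, on their gaps. Sufficient conditions of this kind, with unspecified constants, are familiar in quadrature theory (see, e.g., \cite{MNW}).

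For splittings it follows that $\cot^2(\pi/2k)$ is the exact threshold, uniformly in $n$, for $k$ positive definite factors (Theorem \ref{split}). Thus no condition number larger than $1$ guarantees the hypothesis of \cite{Liu}, whereas three factors suffice up to condition number $3$, and about $\frac\pi2\sqrt\kappa$ factors always suffice.

Several ingredients are borrowed. Splittings into more than two $\omega$-circulants were used for preconditioning by Chan and Ng \cite{CN}. Dividing by the coefficients of a positive kernel and then convolving with that kernel is a known device for sums of squares \cite{BR,FF}. Our kernel is the extremal one of Fej\'er \cite{Fejer} and of Boas and Kac \cite{BK}, and we invert it with an interpolation formula of Riesz--Szeg\H{o} type \cite[Ch.~X]{Zyg}. Lemma \ref{gale} is Gale's evenness condition \cite{Gale}; the same pairing of adjacent zeros appears in the moment problem on the nonnegative integers \cite{IKLS}. The new points are that this kernel can be inverted with no loss in the constant, and that Gale's inequalities for all node sets combine into a single matrix inequality.

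Section 2 fixes the notation and relates embeddings to splittings. The construction is given in section 3 and the Lyapunov criterion in section 4. Section 5 contains the lower bounds. We return to equation \eqref{syl} in section 6 and give examples in section 7.

\section{Basic definitions and preliminary results}
We write $H(K)=\frac12(K+K^*)$. As in \cite{Liu}, a square matrix $K$ is called positive (semi-)definite when $H(K)$ is. The symbol $\succeq$ is the usual order on Hermitian matrices, $\|\cdot\|$ is the spectral norm, $\ii=\sqrt{-1}$ and $\TT=\mathbb R/2\pi\mathbb Z$. The mean of a function $f$ over $\TT$ is $\langle f\rangle$, and $\delta_\theta$ is the unit mass at $\theta$. Throughout, $n\ge2$ and
\[
N=n-1 .
\]

A Toeplitz matrix of order $n$ is $T=[t_{j-l}]_{j,l=0}^N$. In a \emph{block} Toeplitz matrix the $t_j$ are square matrices of a common size, and orders are counted in blocks. In a \emph{$d$-level} matrix, $j$, $l$, $n$ and $N$ are vectors with $d$ components, and inequalities such as $|j|\le N$ are read componentwise. Matrices are scalar and have one level unless we say otherwise.

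A measure $\mu$ on $\TT^d$, matrix valued in the block case, \emph{represents} $T$ if
\[
t_j=\hat\mu(j):=\int e^{-\ii j\cdot\theta}\,d\mu(\theta),\qquad |j|\le N .
\]
A function $g$ \emph{generates} $T$ if $g(\theta)\,d\theta/(2\pi)^d$ represents it. We call $T$ \emph{extendable} if it is represented by a Hermitian positive semi-definite measure, that is, if it is a covariance matrix of a stationary field on $\mathbb Z^d$. By the Carath\'eodory--Toeplitz theorem and its block version, every Hermitian positive semi-definite one-level block Toeplitz matrix is extendable \cite{BW}. This fails for $d\ge2$ \cite{Rudin}.

An \emph{embedding of order} $M\ge n$ of a Hermitian $T$ is a Hermitian positive semi-definite (block, $d$-level) circulant $[a_{j-l}]_{0\le j,l<M}$ such that $a_j=t_j$ for $|j|\le N$. If $T$ is real, the entrywise real part of an embedding is a real embedding. Let $G_M\subset\TT^d$ be the grid of points with $\theta_s\in(2\pi/M_s)\mathbb Z$ for all $s$. For a trigonometric polynomial $g$, summing over the grid gives the aliasing formula
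\begin{equation}\label{alias}
\frac1{|G_M|}\sum_{\theta\in G_M}g(\theta)e^{-\ii j\cdot\theta}=\sum_{l\equiv j\ (\mathrm{mod}\ M)}\hat g(l).
\end{equation}
For scalar $T$ and $p(\theta)=\sum_{|j|\le N}p_je^{\ii j\cdot\theta}$, put $L_T(p)=\sum_jp_jt_{-j}$. Then $L_T(p)=\int p\,d\mu$ for every $\mu$ that represents $T$.

\begin{lemma}\label{basic}
Let $T$ be a Hermitian $d$-level block Toeplitz matrix.
\begin{enumerate}
\item[(a)] $T$ has an embedding of order $M\ge n$ if and only if it is represented by a positive semi-definite measure on $G_M$.
\item[(b)] If $T$ is generated by a trigonometric polynomial $g$ of degree less than $M-N$, then it is represented by $|G_M|^{-1}\sum_{\theta\in G_M}g(\theta)\delta_\theta$.
\item[(c)] A scalar $T$ is represented by a nonnegative measure on a finite set $\Theta$ if and only if $L_T(p)\ge0$ for every real trigonometric polynomial $p$ of degree at most $N$ that is nonnegative on $\Theta$.
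\end{enumerate}
\end{lemma}

\begin{proof}
An $M$-periodic sequence has a unique expansion $a_j=\sum_{\theta\in G_M}e^{-\ii j\cdot\theta}\mu_\theta$, and its circulant is unitarily similar to the direct sum of the blocks $|G_M|\mu_\theta$. This proves (a). Part (b) follows from \eqref{alias}, since for $|j|\le N$ only the term $l=j$ remains. Part (c) is Farkas' lemma for the cone generated by the evaluations at the points of $\Theta$.
\end{proof}

For $|\omega|=1$, a Toeplitz matrix is an \emph{$\omega$-circulant} if $t_{j-n}=\omega t_j$ for $1\le j\le N$. The values $\omega=1$ and $\omega=-1$ give the circulant and skew-circulant matrices. With $v_\theta=(e^{-\ii j\theta})_{j=0}^N$, the $\omega$-circulants are exactly the matrices
\begin{equation}\label{omega}
\sum_{\theta:\ e^{\ii n\theta}=\omega}\mu_\theta\,v_\theta v_\theta^*,\qquad \mu_\theta\in\mathbb C .
\end{equation}
The $n$ vectors in this sum are orthogonal. Hence the matrix is normal, has the eigenvalues $n\mu_\theta$, and is diagonalized by a diagonal scaling and an FFT. It is represented by $\sum\mu_\theta\delta_\theta$.

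A \emph{$k$-splitting} of a Toeplitz matrix $A$ is a decomposition
\[
A=C_0+\dots+C_{k-1},\qquad C_l\ \text{ an $e^{2\pi\ii l/k}$-circulant}.
\]
Only the multiples of $I$ are both circulant and skew-circulant. So a $2$-splitting is the one used in \cite{Liu,Ng}, up to moving a multiple of $I$ between the factors.

\begin{lemma}\label{equiv}
Let $k\ge2$. A Toeplitz matrix $A$ of order $n$ has a $k$-splitting with positive semi-definite factors if and only if $H(A)$ has an embedding of order $kn$.
\end{lemma}

\begin{proof}
The sets $\{\theta:e^{\ii n\theta}=e^{2\pi\ii l/k}\}$ partition $G_{kn}$. By \eqref{omega}, $k$-splittings of $A$ correspond to complex measures on $G_{kn}$ that represent $A$, and the factors are positive semi-definite exactly when the real part of the measure is nonnegative. This real part represents $H(A)$. An admissible imaginary part always exists by Lemma \ref{basic}(b), because the Hermitian matrix $(A-A^*)/2\ii$ is generated by a real trigonometric polynomial of degree $N<kn-N$. Lemma \ref{basic}(a) completes the proof.
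\end{proof}

\section{Construction of the embedding}
We divide the entries of $T$ by a window, extend the resulting matrix, and multiply the extension by the same window. The last step preserves positivity and removes the distant lags. The next lemma measures the cost of the first step.

\begin{lemma}\label{window}
Let $k\ge3$ and $N\ge1$ be integers and let $c=\cos(\pi/k)$. There are a trigonometric polynomial $W(\theta)=\sum_jw(j)e^{\ii j\theta}\ge0$ of degree less than $(k-1)N$ and a real measure $\sigma$ on $\TT$ of total variation at most $1/c$ such that
\begin{equation}\label{w}
w(j)=1-(1-c)\frac{|j|}{N},\qquad \hat\sigma(j)=\frac1{w(j)},\qquad |j|\le N .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_a=\sqrt{2/k}\,\sin(\pi a/k)$ for $0\le a\le k$. Then $s_0=s_k=0$ and $\sum s_a^2=1$. The recurrence $s_{a-1}+s_{a+1}=2cs_a$ gives $\sum s_as_{a+1}=c$. Let $u$ be the sequence of length $(k-1)N$ in which each of $s_1/\sqrt N,\dots,s_{k-1}/\sqrt N$ is repeated $N$ times in succession, and put
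\begin{equation}\label{W}
W(\theta)=\Big|\sum_lu_le^{\ii l\theta}\Big|^2,\qquad w(j)=\sum_lu_lu_{l+j}.
\end{equation}
For $0\le j\le N$, a shift by $j$ keeps $N-j$ positions of each run in that run and moves $j$ positions to the next one. Thus $w(\pm j)=(N-j)/N+cj/N$, as required.

Let $F_N\ge0$ be the Fej\'er kernel, with $\hat F_N(j)=\max(1-|j|/N,0)$, and put
\[
\tau=\frac1{2N}\sum_{\theta\in G_{2N}}e^{\ii N\theta}F_N(\theta)\,\delta_\theta .
\]
Since $e^{\ii N\theta}=\pm1$ on $G_{2N}$, this measure is real. By \eqref{alias}, its total variation is $1$ and
\[
\hat\tau(j)=\hat F_N(j-N)+\hat F_N(j+N)=|j|/N,\qquad |j|\le N .
\]
The series of convolution powers $\sigma=\sum_{a\ge0}(1-c)^a\tau^{*a}$ therefore has total variation at most $1/c$ and satisfies \eqref{w}.
\end{proof}

\begin{theorem}\label{construct}
Let $T$ be a Hermitian $d$-level block Toeplitz matrix, and let $\lambda\le\Lambda$ be real numbers such that $T-\lambda I$ and $\Lambda I-T$ are extendable. Let $k_1,\dots,k_d\ge3$ be integers and put
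\begin{equation}\label{gamma}
c=\prod_{s=1}^d\cos\frac\pi{k_s},\qquad \gamma=\frac{\Lambda+\lambda}2-\frac{\Lambda-\lambda}{2c}.
\end{equation}
Then $T$ is generated by a Hermitian trigonometric polynomial $g\succeq\gamma I$ of degree less than $(k_s-1)N_s$ in $\theta_s$. In particular, if $\lambda>0$ and
\begin{equation}\label{cond}
\frac{\Lambda-\lambda}{\Lambda+\lambda}\le\prod_{s=1}^d\cos\frac\pi{k_s},
\end{equation}
then $T$ has an embedding of every order $M$ with $M_s\ge k_sN_s$ for all $s$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{window} in each variable and let $W$ and $\sigma$ be the products. Then $W\ge0$, $w(0)=1$, $\hat\sigma(j)=1/w(j)$ for $|j|\le N$, and $\sigma$ has total mass $1$ and total variation at most $1/c$. The parts of its Jordan decomposition $\sigma=\sigma_+-\sigma_-$ have masses $1+\varepsilon$ and $\varepsilon$, where $1+2\varepsilon\le1/c$.

Let $\mu_1\succeq0$ and $\mu_2\succeq0$ represent $T-\lambda I$ and $\Lambda I-T$, and define
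\begin{equation}\label{nu}
\nu=\sigma_+*\mu_1+\sigma_-*\mu_2\succeq0,\qquad \gamma'=\lambda-\varepsilon(\Lambda-\lambda)\ge\gamma .
\end{equation}
For $j\ne0$ with $|j|\le N$ we have $\hat\mu_1(j)=t_j=-\hat\mu_2(j)$, so $\hat\nu(j)=t_j/w(j)$. Moreover,
\[
\hat\nu(0)=(1+\varepsilon)(t_0-\lambda I)+\varepsilon(\Lambda I-t_0)=t_0-\gamma'I .
\]
Now put
\[
g(\theta)=\gamma'I+\int W(\theta-\phi)\,d\nu(\phi)=\gamma'I+\sum_jw(j)\hat\nu(j)e^{\ii j\cdot\theta}.
\]
The first expression shows that $g\succeq\gamma I$. The second shows that $g$ has the stated degree and that $\hat g(j)=t_j$ for $|j|\le N$. Condition \eqref{cond} says that $\gamma\ge0$, and then Lemma \ref{basic}(a) and (b) give the embeddings.
\end{proof}

\begin{corollary}\label{block}
Let $k\ge3$ be an integer. A Hermitian positive definite one-level block Toeplitz matrix with condition number at most $\cot^2(\pi/2k)$ has an embedding of every order $M\ge kN$, whatever the size of the blocks.
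\end{corollary}

\begin{proof}
Take for $\lambda$ and $\Lambda$ the extreme eigenvalues. The matrices $T-\lambda I$ and $\Lambda I-T$ are positive semi-definite, hence extendable, and \eqref{cond} reads $\Lambda/\lambda\le\cot^2(\pi/2k)$.
\end{proof}

For $d\ge2$ some extendability hypothesis is unavoidable, because a matrix with an embedding is extendable. The hypothesis on $\Lambda I-T$ can be removed at the price of a constant. This gives a bound for an arbitrary stationary field observed with white noise.

\begin{corollary}\label{field}
Let $T_0$ be an extendable $d$-level block Toeplitz matrix, and let $k_s$ and $c$ be as in Theorem \ref{construct}. If
\[
\lambda\ \ge\ \frac{3^d}{2}\Big(\frac1c-1\Big)\|T_0\|,
\]
then $T_0+\lambda I$ has an embedding of every order $M$ with $M_s\ge k_sN_s$. For a given $\lambda>0$, it suffices that every $k_s$ be at least $\frac\pi2\big(d\,(2+3^d\|T_0\|/\lambda)\big)^{1/2}$.
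\end{corollary}

\begin{proof}
Let $\mu\succeq0$ represent $T_0$. Put $F=\prod_sF_{N_s}(\theta_s)$ and $V=F\prod_s(1+2\cos N_s\theta_s)$. This de la Vall\'ee Poussin kernel has $\hat V(j)=1$ for $|j|\le N$, so $V*\mu$ generates $T_0$. The matrix $(F*\mu)(\theta)$ is the compression of $T_0$ by the isometry that sends $x$ to the normalized block vector $(e^{-\ii l\cdot\theta}x)_{0\le l<N}$, padded with zeros. Hence
\[
V*\mu\preceq3^d\,F*\mu\preceq3^d\|T_0\|\,I,
\]
and $3^d\|T_0\|I-T_0$ is extendable. Theorem \ref{construct} applies to $T_0+\lambda I$ with $\Lambda=\lambda+3^d\|T_0\|$, and the hypothesis says that $\gamma\ge0$. The last assertion follows from \eqref{cond} and $c\ge1-\sum_s\pi^2/(2k_s^2)$.
\end{proof}

\section{A Lyapunov criterion}
In this section $T$ is scalar and has one level, but the nodes are arbitrary. The \emph{gaps} of a finite nonempty set $\Theta\subset\TT$ are the arcs that make up $\TT\setminus\Theta$.

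\begin{lemma}\label{gale}
Let $|\Theta|>2N$. Every real trigonometric polynomial of degree at most $N$ that is nonnegative on $\Theta$ is a nonnegative combination of products
\begin{equation}\label{prod}
\prod_{j=1}^N\big(\cos h_j-\cos(\theta-\phi_j)\big),
\end{equation}
in which the arcs $(\phi_j-h_j,\phi_j+h_j)$ are distinct gaps of $\Theta$.
\end{lemma}

\begin{proof}
These polynomials form a polyhedral cone in a space of dimension $2N+1$. A nonzero element of the space has at most $2N$ zeros, counted with multiplicity. So the cone contains no line and is generated by its extreme rays. A generator $p$ of an extreme ray vanishes at $2N$ points of $\Theta$. These are all its zeros and they are simple, so $p$ is negative on exactly $N$ arcs. Each of these arcs has its endpoints in $\Theta$ and contains no point of $\Theta$, and is therefore a gap. The corresponding product \eqref{prod} has the same zeros and signs as $p$, so it is a positive multiple of $p$.
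\end{proof}

\begin{theorem}\label{lyap}
Let $T$ be a Hermitian Toeplitz matrix of order $n$, let $0<h<\pi/(2N)$, and put $E=\diag\big(e^{\ii(2j-N)h}\big)_{j=0}^N$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $ET+TE^*\succeq0$.
\item[(b)] $T$ is represented by a nonnegative measure on every finite set $\Theta\subset\TT$ whose gaps have length at most $2h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U=\diag(e^{\ii(j-N/2)h})$, so that $E=U^2$, and define
\begin{equation}\label{Q}
Q=\tfrac12U^*(ET+TE^*)U=\tfrac12(UTU+U^*TU^*)=\big[t_{j-l}\cos((j+l-N)h)\big].
\end{equation}
Let $\mathcal Q$ be the space of functions $q_x(\theta)=\sum_{l=0}^Nx_le^{\ii(l-N/2)\theta}$ on $\mathbb R$. We have $L_T(\overline{q_y}\,q_x)=y^*Tx$ and $q_x(\theta\pm h)=q_{U^{\pm1}x}(\theta)$. Therefore
\begin{equation}\label{form}
x^*Qx=L_T\Big(\re\big(\overline{q_x(\theta-h)}\,q_x(\theta+h)\big)\Big).
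\end{equation}
For a real-valued $q\in\mathcal Q$, write $p_q(\theta)=q(\theta-h)q(\theta+h)$. This is a real trigonometric polynomial of degree at most $N$. The real and imaginary parts $q_1$, $q_2$ of any $q_x$ belong to $\mathcal Q$, and the argument of $L_T$ in \eqref{form} is $p_{q_1}+p_{q_2}$. Hence (a) is equivalent to
\begin{equation}\label{test}
L_T(p_q)\ge0\qquad\text{for all real-valued } q\in\mathcal Q .
\end{equation}

Assume \eqref{test}, and let $\Theta$ be as in (b). Then $|\Theta|\ge\pi/h>2N$. By Lemmas \ref{basic}(c) and \ref{gale}, it is enough to show that $L_T$ is nonnegative on the products \eqref{prod} with $h_j\le h$. Each factor can be written as
\[
\cos h_j-\cos(\theta-\phi_j)=\beta_j^+\big(\cos h-\cos(\theta-\phi_j)\big)+\beta_j^-\big(\cos h-\cos(\theta-\phi_j-\pi)\big),
\]
where $\beta_j^\pm=\frac12(\cos h_j/\cos h\pm1)\ge0$. After expansion, \eqref{prod} is a nonnegative combination of products
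\begin{equation}\label{factor}
\prod_{j=1}^N\big(\cos h-\cos(\theta-\psi_j)\big)=2^Np_q(\theta),\qquad q(\theta)=\prod_{j=1}^N\sin\frac{\theta-\psi_j}2 .
\end{equation}
These functions $q$ are real and lie in $\mathcal Q$, so (b) follows.

Conversely, assume (b) and let $q\in\mathcal Q$ be real and nonzero. If $p_q(\theta)<0$, then $q$ has a zero $\phi$ with $|\theta-\phi|<h$, and $p_q$ vanishes at both $\phi-h$ and $\phi+h$. So every maximal arc on which $p_q$ is negative has length at most $2h$. Take the finitely many zeros of $p_q$ and add sufficiently many points at which $p_q>0$. This gives a finite set with gaps of length at most $2h$ on which $p_q\ge0$. By (b), $L_T(p_q)\ge0$.
\end{proof}

\begin{corollary}\label{scalar}
Let $\kappa>1$, and let $T$ be a Hermitian positive definite Toeplitz matrix of order $n$ with condition number at most $\kappa$. Then $T$ is represented by a nonnegative measure on every finite set with gaps of length at most $2\pi/(\chi(\kappa)N)$. In particular, it has an embedding of every order $M\ge\chi(\kappa)N$.
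\end{corollary}

\begin{proof}
Put $h=\pi/(\chi(\kappa)N)$, which is less than $\pi/(2N)$. With the extreme eigenvalues $\lambda$ and $\Lambda$, write $T=\frac12(\Lambda+\lambda)I+R$, where $\|R\|=\frac12(\Lambda-\lambda)$. Since $E$ is unitary and $H(E)\succeq\cos(Nh)I$, \eqref{chi} gives
\[
ET+TE^*\succeq\big((\Lambda+\lambda)\cos(Nh)-(\Lambda-\lambda)\big)I\succeq0 .\qedhere
\]
\end{proof}

Toeplitz matrices are often given by a generating function with known bounds. This is a stronger assumption than the same bounds on the eigenvalues, and it changes the exponent from $1/2$ to $1/3$.

\begin{theorem}\label{cube}
If $T$ is generated by a function $f$ with $1\le f\le\rho$, then $T$ has an embedding of every order $M\ge4\rho^{1/3}N$. For every integer $k$ with $3\le k\le(3(\rho-1))^{1/3}$, some matrix of this kind has no embedding of order $kN$.
\end{theorem}

\begin{proof}
Let $h=\pi/M$ and $a=Nh\le\frac\pi4\rho^{-1/3}$. All gaps of $G_M$ have length $2h$. By Lemmas \ref{basic} and \ref{gale}, we only need to test $p=p_q$ as in \eqref{factor}, where the zeros $\dots<\psi_j<\psi_{j+1}<\cdots$ of $q$ on $\mathbb R$ are at least $2h$ apart. The negative part $p^-$ vanishes outside the intervals $|\theta-\psi_j|<h$. On such an interval,
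\[
|p(\theta)|\le\big(h^2-(\theta-\psi_j)^2\big)b_j,\qquad b_j=\max_{[\psi_{j-1},\psi_{j+1}]}(q')^2 .
\]
By Rolle's theorem $q'$ vanishes between consecutive zeros of $q$, so $b_j\le2\int_{\psi_{j-1}}^{\psi_{j+1}}|q'q''|$. Summing over a period and using the Cauchy--Schwarz inequality and Parseval's identity, we obtain
\[
\langle p^-\rangle\le\tfrac43h^3\cdot4\,\langle|q'q''|\rangle\le\tfrac{16}3h^3(N/2)^3\langle q^2\rangle=\tfrac23a^3\langle q^2\rangle .
\]
Formulas \eqref{Q} and \eqref{form} with $T=I$ give $\langle p\rangle\ge\cos a\,\langle q^2\rangle$. Hence
\[
L_T(p)=\langle pf\rangle\ge\langle p\rangle-(\rho-1)\langle p^-\rangle\ge\Big(\cos\frac\pi4-\frac23\Big(\frac\pi4\Big)^3\Big)\langle q^2\rangle>0 .
\]

For the second statement let $a=\pi/k$ and $p(\theta)=\cos a-\cos(N\theta-a)$. On $G_{kN}$ the number $N\theta-a$ is an odd multiple of $\pi/k$, so $p\ge0$ there. Take $f=\rho$ where $p<0$ and $f=1$ elsewhere. Since $\langle p^-\rangle=(\sin a-a\cos a)/\pi$ and $\tan a-a>a^3/3$,
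\[
L_T(p)=\cos a\,\Big(1-\frac{\rho-1}\pi(\tan a-a)\Big)<\cos a\,\Big(1-\frac{\pi^2(\rho-1)}{3k^3}\Big)<0 .\qedhere
\]
\end{proof}

\section{Optimality results}
We first show that the constant in \eqref{cond} cannot be increased, for any choice of the orders.

\begin{theorem}\label{sharp}
Let $n_s\ge2$ and $k_s\ge2$ be integers, $s=1,\dots,d$, and let $\prod_s\cos(\pi/k_s)<r<1$. There is a scalar Hermitian $d$-level Toeplitz matrix $T$ of order $n$, with extreme eigenvalues $\lambda=1-r$ and $\Lambda=1+r$, such that $T-\lambda I$ and $\Lambda I-T$ are extendable but $T$ has no embedding of order $(k_1N_1,\dots,k_dN_d)$.
\end{theorem}

\begin{proof}
Let $J_s$ be the Hermitian Toeplitz matrix of order $n_s$ whose only nonzero entries are the corners $t_{\pm N_s}=-e^{\mp\ii\pi/k_s}$. Its extreme eigenvalues are $\pm1$, so the matrices $I\pm J_s$ are extendable. Put $J=J_1\otimes\dots\otimes J_d$ and $T=I-rJ$. The identity
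\[
I\pm J=2^{1-d}\sum_{\epsilon\in\{-1,1\}^d,\ \epsilon_1\cdots\epsilon_d=\pm1}(I+\epsilon_1J_1)\otimes\dots\otimes(I+\epsilon_dJ_d)
\]
shows, on taking product measures, that $T-\lambda I=r(I-J)$ and $\Lambda I-T=r(I+J)$ are extendable.

The polynomial $p_s=\cos(\pi/k_s)-\cos(N_s\theta_s-\pi/k_s)$ is nonnegative on $G_{k_sN_s}$. It satisfies $L_I(p_s)=\cos(\pi/k_s)$ and $L_{J_s}(p_s)=1$. Thus $L_T(p_1\cdots p_d)=\prod_s\cos(\pi/k_s)-r<0$, and Lemma \ref{basic} excludes an embedding.
\end{proof}

\begin{corollary}
The bounds \eqref{main} hold for all $n\ge2$ and $\kappa>1$.
\end{corollary}

\begin{proof}
The upper bound is Corollary \ref{scalar}. For the lower bound use Theorem \ref{sharp} with $d=1$, $k=\lceil\chi(\kappa)\rceil-1$ and $r=(\kappa-1)/(\kappa+1)$.
\end{proof}

Failure at one order does not exclude success at a smaller one. The next theorem shows that searching over all orders gains at most a constant factor in the worst case, even for real matrices.

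\begin{theorem}\label{allorders}
For every $n\ge3$ and $\kappa>1$ there is a real symmetric positive definite Toeplitz matrix of order $n$, with condition number at most $\kappa$, that has no embedding of any order $M\le M_0=n\sqrt{\kappa-1}/13$.
\end{theorem}

\begin{proof}
Embeddings have order at least $n$, so we may assume that $M_0\ge n$. Put $\eta=1/M_0$, $\phi_0=\arcsin(\eta/2)\le\pi/(4n)$ and $\theta_0=\pi/2-\phi_0$, and let
\[
T=I+\frac{\kappa-1}n\big[\cos((j-l)\theta_0)\big].
\]
The second term is positive semi-definite with trace $\kappa-1$, so $I\preceq T\preceq\kappa I$. With $\ell=\lfloor N/2\rfloor\ge1$ and $\phi=\pi/2-\theta$, define
\[
R(\phi)=\sum_{j=1}^{\ell}b_je^{2\ii j\phi},\qquad b_j=j(\ell+1-j),\qquad p(\theta)=\sin\phi\,(\sin\phi-\eta)\,|R(\phi)|^2 .
\]
The degree of $p$ is $2\ell\le N$. If $\theta\in G_M$ with $M\le M_0$, then $\phi$ is a multiple of $\pi/(2M)$. So either $\sin\phi=0$ or $|\sin\phi|\ge1/M\ge\eta$. Hence $p\ge0$ on all these grids.

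Let $S=\sum b_j=\ell(\ell+1)(\ell+2)/6$, so that $S\ge(\ell+1)^3/8\ge n^3/64$. The function $|R|^2$ is even and the second differences of $b_j$ equal $-2$. Therefore
\[
\langle p\rangle=\frac14\sum_{j=0}^{\ell}(b_{j+1}-b_j)^2=\frac S2 .
\]
Also $p(\pm\theta_0)=-\frac14\eta^2|R(\phi_0)|^2$. The symmetry of the $b_j$ gives $|R(\phi_0)|\ge S\cos((\ell-1)\phi_0)\ge S\cos(\pi/8)$. As $(\kappa-1)\eta^2=169/n^2$ and $\cos^2(\pi/8)>0.85$,
\[
L_T(p)\le\frac S2-\frac{169\cdot0.85}{4n^3}S^2\le\frac S2\Big(1-\frac{169\cdot0.85}{128}\Big)<0 .\qedhere
\]
\end{proof}

Splittings correspond to the orders $kn$ rather than $kN$, so their threshold requires a different example.

\begin{theorem}\label{split}
Let $k\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $A$ is a positive definite Toeplitz matrix and $H(A)$ has condition number at most $\cot^2(\pi/2k)$, then $A$ has a $k$-splitting with positive definite factors.
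\item[(b)] If $\kappa>\cot^2(\pi/2k)$, then for all sufficiently large $n$ there is a real symmetric positive definite Toeplitz matrix of order $n$, with condition number at most $\kappa$, that has no $k$-splitting with positive semi-definite factors.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\chi(\cot^2(\pi/2k))=k$ and $kn>kN$. By continuity and Corollary \ref{scalar}, $H(A)-\varepsilon I$ has an embedding of order $kn$ for some $\varepsilon>0$. Apply Lemma \ref{equiv} to $A-\varepsilon I$ and add $\varepsilon I/k$ to each factor.

(b) Put $r=(\kappa-1)/(\kappa+1)>\cos(\pi/k)$, $z=e^{\ii\theta}$ and $\Phi(\zeta)=\max_{\omega^k=1}\re(\bar\omega\zeta)$. We first find a polynomial $P(z)=\sum_{j\ge0}P_jz^j$ with real coefficients such that
\begin{equation}\label{P}
\langle\Phi(zP)\rangle<r\langle|P|\rangle .
\end{equation}
Consider $f_\beta=(1-\beta z^k)^{-2/k}$ for $0<\beta\le1$. Since $(zf_1)^k=-|1-z^k|^{-2}$, the argument of $zf_1$ is an odd multiple of $\pi/k$, and $\Phi(zf_1)=\cos(\pi/k)|f_1|$ almost everywhere. For $k\ge3$ the function $f_1$ is integrable and $|f_\beta|\le2|f_1|$. By dominated convergence, $f_\beta$ satisfies \eqref{P} for $\beta<1$ close to $1$. The same holds for $k=2$, because then $\Phi(zf_\beta)\le(1-\beta)/|1-\beta z^2|^2$ has mean at most $1$, while $\langle|f_\beta|\rangle\to\infty$. In both cases a Taylor polynomial of $f_\beta$ of high enough degree serves as $P$.

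The Fej\'er means of $P/|P|$ have real coefficients and modulus at most $1$, and they converge in $L^2$. So one of them, $\varphi=\sum_{|j|\le\ell}\varphi_jz^j$ with $\ell\ge\deg P$, satisfies $\langle\Phi(zP)\rangle<r\sum_j\varphi_jP_j$. By uniform approximation there is a real trigonometric polynomial $u$ with
\[
u\ge\Phi(zP),\qquad\langle u\rangle<r\sum_j\varphi_jP_j .
\]

For $N>2\ell+\deg u$, define $T$ by $t_0=1$ and $t_{\pm(N-j)}=r\varphi_j$ for $0\le j\le\ell$, all other entries being zero. The matrix $T-I$ consists of two corner blocks of order $\ell+1$, transposes of each other, which share no row or column. With its columns reversed, the upper block is the Hankel matrix $r[\varphi_{j+l}]_{j,l=0}^{\ell}$, whose norm is at most $r\max|\varphi|\le r$. Hence $T$ is positive definite with condition number at most $\kappa$.

Finally, let $p=u-\re(z^{-N}P)$. On $G_{kn}$ the number $\omega=z^n$ is a $k$-th root of unity and $z^{-N}P=\bar\omega zP$, so $p\ge0$ there. But $L_T(p)=\langle u\rangle-r\sum_j\varphi_jP_j<0$. Lemmas \ref{basic} and \ref{equiv} give the conclusion.
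\end{proof}

One could also adapt the parameters $\omega$ to the matrix. For a Hermitian positive definite $T$, at most $n-1$ factors are then needed, because $T-\lambda_{\min}I$ is represented by at most $n-1$ point masses (Carath\'eodory's theorem, see \cite{BW}). Apart from this, adaptation gains only a constant factor.

\begin{theorem}\label{adaptive}
Let $\kappa>1$ and $r=(\kappa-1)/(\kappa+1)$. Let $T$ have the entries $t_0=1$ and $t_{\pm N}=r$, all others being zero, so that its condition number is $\kappa$. If $T=C_1+\dots+C_k$, where $C_l$ is a positive semi-definite $\omega_l$-circulant and the $\omega_l$ are arbitrary numbers of modulus one, then $k\ge\min(n/2,\sqrt\kappa/8)$.
\end{theorem}

\begin{proof}
Suppose that $k<n/2$, so that $\ell=2k\le N$. Let $\Omega=\{\omega_1,\dots,\omega_k\}$ and $z=e^{\ii\theta}$. Taking Hermitian parts in \eqref{omega}, we see that $T$ is represented by a probability measure $\mu$ on whose support $z^n\in\Omega$. Therefore
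\[
\int\operatorname{dist}(z,\Omega)^2\,d\mu\le\int|z^n-z|^2\,d\mu=2(1-r)=\frac4{\kappa+1}.
\]
For $\omega\in\Omega$ put $D=\sum_{j=0}^{\ell-1}(\bar\omega z)^j$. Since $t_j=0$ for $0<|j|<N$, we have $\int|D|^2d\mu=\ell$. If $|z-\omega|\le1/\ell$, then $\re D\ge\sum_j(1-j^2/(2\ell^2))\ge5\ell/6$. So this arc has mass at most $36/(25\ell)$, and the $k$ arcs together have mass at most $18/25$. It follows that $\frac7{25}(2k)^{-2}\le4/(\kappa+1)$, which gives $k>\sqrt\kappa/8$.
\end{proof}

\section{Convergence results}
Equation \eqref{syl}, with $m,n\ge2$, is equivalent to a linear system with the matrix $\mathscr A=I_m\otimes A+B^T\otimes I_n$. Given $k$-splittings $A=\sum_lC_{A,l}$ and $B=\sum_lC_{B,l}$, we have
\[
\mathscr A=\sum_{l=0}^{k-1}\widetilde C_l,\qquad \widetilde C_l=I_m\otimes C_{A,l}+C_{B,l}^T\otimes I_n .
\]
Each $\widetilde C_l$ is normal and is diagonalized by a scaled two-dimensional FFT. To treat $k$ terms we use the Peaceman--Rachford method in a product space, which is a standard device \cite{LM,Spingarn}.

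\medskip
\noindent\textbf{The $k$-term iteration.} {\it Choose a shift $\alpha>0$ and matrices $Y_0,\dots,Y_{k-1}\in\mathbb C^{n\times m}$. In each step carry out the following three lines in turn, each of them for all $l$:
\begin{equation}\label{iter}
\begin{cases}
\alpha X_l+C_{A,l}X_l+X_lC_{B,l}=Y_l+C/k\qquad(\text{solve for }X_l),\\
Z_l=2\alpha X_l-Y_l,\\
Y_l\leftarrow\frac2k(Z_0+\dots+Z_{k-1})-Z_l .
\end{cases}
\end{equation}}

The $k$ equations are independent, and a step costs $O(kmn\log(mn))$ operations.

\begin{theorem}\label{conv}
Let $A$ and $B$ be Toeplitz matrices such that $\mathscr A$ is positive definite. Let $\kappa$ be the condition number of $H(\mathscr A)$, and let $k>\chi(\kappa)$ be an integer. Then $A$ and $B$ have $k$-splittings for which every $\widetilde C_l$ is positive definite. With these splittings, for every $\alpha>0$ and all starting matrices, each $X_l$ in \eqref{iter} converges to the solution $X^\star$ of \eqref{syl}, with convergence factor at most
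\[
\sigma_\alpha=\max_l\ \max_{\zeta\in\operatorname{spec}(\widetilde C_l)}\left|\frac{\alpha-\zeta}{\alpha+\zeta}\right|<1 .
\]
\end{theorem}

\begin{proof}
Since $\chi(\kappa)\ge2$, we have $k\ge3$. Apply Theorem \ref{construct} to $H(A)$ and $H(B)$, each with its own extreme eigenvalues, whatever their signs. We obtain generating polynomials $g_A\ge\gamma_A$ and $g_B\ge\gamma_B$. The extreme eigenvalues $\lambda$, $\Lambda$ of $H(\mathscr A)$ are the sums of those of $H(A)$ and $H(B)$. By \eqref{gamma} and \eqref{chi},
\[
\gamma_A+\gamma_B=\frac{\Lambda+\lambda}2-\frac{\Lambda-\lambda}{2\cos(\pi/k)}>0 .
\]
Let $f_A$ be the real trigonometric polynomial of degree less than $n$ that generates $(A-A^*)/2\ii$. By Lemma \ref{basic}(b) and \eqref{omega}, sampling $g_A+\ii f_A$ on $G_{kn}$ gives a $k$-splitting of $A$ whose factors have the eigenvalues $(g_A+\ii f_A)(\theta)/k$. Do the same for $B$. All eigenvalues of the normal matrix $\widetilde C_l$ then have real part at least $(\gamma_A+\gamma_B)/k$. So $\widetilde C_l$ is positive definite and $\sigma_\alpha<1$.

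Put $Y_l^\star=\alpha X^\star+C_{A,l}X^\star+X^\star C_{B,l}-C/k$. These matrices give $X_l=X^\star$ for all $l$. Their average is $\alpha X^\star$, and so is the average of the corresponding $Z_l$. Hence they form a fixed point of \eqref{iter}. A step multiplies the vectorized error $Y_l-Y_l^\star$ by $(\alpha I-\widetilde C_l)(\alpha I+\widetilde C_l)^{-1}$, which has norm at most $\sigma_\alpha$. It then combines the $k$ results by the orthogonal matrix $\frac2k\mathbf 1\mathbf 1^T-I_k$. Thus $(\sum_l\|Y_l-Y_l^\star\|_F^2)^{1/2}$ is multiplied by at most $\sigma_\alpha$ in each step. Finally, $\|X_l-X^\star\|_F\le\|Y_l-Y_l^\star\|_F/\alpha$.
\end{proof}

\begin{remark}
For $k=2$ the last line of \eqref{iter} exchanges $Z_0$ and $Z_1$. Two steps then multiply each error by a matrix similar to the CSCS iteration matrix of \cite{Liu}.

No integer $k$ with $2\le k<\chi(\kappa)$ works for all equations in Theorem \ref{conv}. Indeed, take $A=B=T$ from Theorem \ref{split}(b), and suppose that every $\widetilde C_l$ is positive semi-definite. Then $\lambda_{\min}(H(C_{A,l}))+\lambda_{\min}(H(C_{B,l}))\ge0$. The matrices $\frac12(C_{A,l}+C_{B,l})$ would form a $k$-splitting of $T$ with positive semi-definite factors, which is impossible.
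\end{remark}

\section{Examples}
The following examples are analytical; we report no numerical experiments.

\begin{example}
Table \ref{tab} lists the threshold of Corollary \ref{block} and Theorem \ref{split}. For instance, every Hermitian block Toeplitz covariance matrix with condition number at most $39$ has an embedding of order $10(n-1)$, whatever its order and block size, and with no assumption on the decay of its entries.
\end{example}

\begin{table}[h]
\centering\small
\begin{tabular}{c|cccccc}\toprule
$k$ & 2 & 3 & 4 & 6 & 10 & 100\\\midrule
$\cot^2(\pi/2k)$ & $1$ & $3$ & $3+2\sqrt2$ & $7+4\sqrt3$ & $39.86\ldots$ & $4052.1\ldots$\\\bottomrule
\end{tabular}
\caption{Largest condition number for which $k$ positive definite factors exist for all $n$.}\label{tab}
\end{table}

\begin{example}
The criterion of Theorem \ref{lyap} can be much stronger than the bound through $\kappa$. The centered convection-diffusion matrices of \cite{Liu} are $A=\tridiag(-1-s,2,-1+s)$ with $s$ real. Here $H(A)=\tridiag(-1,2,-1)$, whose condition number is of order $n^2$. Take $h=\pi/(2n)$ and $x_j=(2j-N)h$. Row $j$ of the matrix \eqref{Q} has the diagonal entry $2\cos x_j>0$ and, where present, the off-diagonal entries $-\cos(x_j\pm h)\le0$. Since
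\[
\cos(x_j-h)+\cos(x_j+h)=2\cos x_j\cos h<2\cos x_j,
\]
this matrix is positive definite. So $H(A)$ is represented by a nonnegative measure on every finite set with gaps of length at most $\pi/n$. The grid $G_{2n}$ is one such set, in agreement with the positivity of the two factors reported in \cite{Liu}.
\end{example}

\section{Conclusions}
The order from which on all Hermitian positive definite Toeplitz matrices of order $n$ and condition number $\kappa$ have positive semi-definite circulant embeddings is $\frac\pi2(n-1)\sqrt\kappa+O(n)$, and the same is true for block matrices. In terms of splittings, about $\frac\pi2\sqrt\kappa$ positive definite factors always suffice, and for large $n$ that many may be needed. The circulant and skew-circulant splitting is the first member of this family, and the only one for which no condition number above $1$ guarantees positivity.

Some limits should be noted. We have not determined the exact threshold for a fixed $n$ when $M$ is not a multiple of $n-1$. The Lyapunov inequality is necessary when all node sets with the given gaps are considered; for one particular grid we have only shown that it is sufficient. The multilevel results assume extendability. Finally, Theorem \ref{conv} is a statement about convergence for every shift, and we do not claim that the iteration is faster than other Sylvester solvers.

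\appendix
\section{Implementation details}
In the scalar one-level case the measures in the proof of Theorem \ref{construct} need not be computed. Algorithm \ref{alg} uses the maximum entropy extension instead.

\begin{algorithm}[h]
\caption{Eigenvalues of a circulant extension with a prescribed lower bound}\label{alg}
\begin{algorithmic}
\Statex \textbf{Input:} entries $t_0,\dots,t_N$ of a Hermitian Toeplitz matrix $T$; integers $k\ge3$ and $M\ge kN$; a number $\gamma_0<\gamma$, where $\gamma$ is given by \eqref{gamma} with the extreme eigenvalues of $T$
\Statex \textbf{Output:} the values on $G_M$ of a polynomial $g\ge\gamma_0$ that generates $T$
\State compute $w(j)$ for $0\le j<(k-1)N$ from \eqref{W}
\State $y_0=t_0-\gamma_0$;\quad $y_j=t_j/w(j)$ and $y_{-j}=\bar y_j$ for $1\le j\le N$
\State solve $\sum_{l=1}^Na_ly_{j-l}=y_j$, $1\le j\le N$, for $a_1,\dots,a_N$ \Comment{Levinson--Durbin recursion}
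\State $y_j=\sum_{l=1}^Na_ly_{j-l}$ for $N<j<(k-1)N$
\State evaluate $g(\theta)=t_0+2\re\sum_{0<j<(k-1)N}w(j)y_je^{\ii j\theta}$ on $G_M$ \Comment{one FFT}
\end{algorithmic}
\end{algorithm}

By \eqref{nu}, the matrix $[y_{j-l}]_{j,l=0}^N$ is represented by $\nu+(\gamma'-\gamma_0)\,d\theta/2\pi$, so it is positive definite. The recurrence therefore produces the Fourier coefficients of a positive function, its maximum entropy density \cite{BW}. The function $g-\gamma_0$ is the convolution of this density with $W$, and so it is nonnegative. The recurrence is a division of power series, which can be done by FFTs, so the total cost is $O(n^2+M\log M)$ arithmetic operations.

If $T$ is positive definite and $k>\chi(\kappa)$, one may take $\gamma_0=0$, and the output is the spectrum of an embedding. For Theorem \ref{conv}, apply the algorithm to $H(A)$ with $M=kn$ and to $H(B)$ with $M=km$, choosing the two values of $\gamma_0$ so that their sum is positive.

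\begin{thebibliography}{99}\small
\bibitem{BR} F. Bach and A. Rudi, Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials, \emph{SIAM J. Optim.}, 33 (2023), 2137--2159.
\bibitem{BGNS} M. Bachmayr, I. G. Graham, V. K. Nguyen and R. Scheichl, Unified analysis of periodization-based sampling methods for Mat\'ern covariances, \emph{SIAM J. Numer. Anal.}, 58 (2020), 2953--2980.
\bibitem{BW} M. Bakonyi and H. J. Woerdeman, \emph{Matrix Completions, Moments, and Sums of Hermitian Squares}, Princeton University Press, 2011.
\bibitem{BK} R. P. Boas and M. Kac, Inequalities for Fourier transforms of positive functions, \emph{Duke Math. J.}, 12 (1945), 189--206.
\bibitem{CFPP1} F. P. Carli, A. Ferrante, M. Pavon and G. Picci, A maximum entropy solution of the covariance extension problem for reciprocal processes, \emph{IEEE Trans. Automat. Control}, 56 (2011), 1999--2012.
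\bibitem{CFPP2} F. P. Carli, A. Ferrante, M. Pavon and G. Picci, An efficient algorithm for maximum entropy extension of block-circulant covariance matrices, \emph{Linear Algebra Appl.}, 439 (2013), 2309--2329.
\bibitem{CN} R. H. Chan and K.-P. Ng, Toeplitz preconditioners for Hermitian Toeplitz systems, \emph{Linear Algebra Appl.}, 190 (1993), 181--208.
\bibitem{DH} R. B. Davies and D. S. Harte, Tests for Hurst effect, \emph{Biometrika}, 74 (1987), 95--101.
\bibitem{DMS} A. Dembo, C. L. Mallows and L. A. Shepp, Embedding nonnegative definite Toeplitz matrices in nonnegative definite circulant matrices, with application to covariance estimation, \emph{IEEE Trans. Inform. Theory}, 35 (1989), 1206--1212.
\bibitem{DN} C. R. Dietrich and G. N. Newsam, Fast and exact simulation of stationary Gaussian processes through circulant embedding of the covariance matrix, \emph{SIAM J. Sci. Comput.}, 18 (1997), 1088--1107.
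\bibitem{FF} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, \emph{Math. Program.}, 190 (2021), 331--360.
\bibitem{Fejer} L. Fej\'er, \"Uber trigonometrische Polynome, \emph{J. Reine Angew. Math.}, 146 (1916), 53--82.
\bibitem{Gale} D. Gale, Neighborly and cyclic polytopes, \emph{Proc. Sympos. Pure Math.}, 7 (1963), 225--232.
\bibitem{GKNSS} I. G. Graham, F. Y. Kuo, D. Nuyens, R. Scheichl and I. H. Sloan, Analysis of circulant embedding methods for sampling stationary random fields, \emph{SIAM J. Numer. Anal.}, 56 (2018), 1871--1895.
\bibitem{IKLS} M. Infusino, T. Kuna, J. L. Lebowitz and E. R. Speer, The truncated moment problem on $\mathbb N_0$, \emph{J. Math. Anal. Appl.}, 452 (2017), 443--468.
\bibitem{LP} A. Lindquist and G. Picci, The circulant rational covariance extension problem: the complete solution, \emph{IEEE Trans. Automat. Control}, 58 (2013), 2848--2861.
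\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.}, 16 (1979), 964--979.
\bibitem{Liu} Z. Liu, F. Zhang, C. Ferreira and Y. Zhang, On circulant and skew-circulant splitting algorithms for (continuous) Sylvester equations, arXiv:2108.03312, 2021.
\bibitem{MNW} H. N. Mhaskar, F. J. Narcowich and J. D. Ward, Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature, \emph{Math. Comp.}, 70 (2001), 1113--1130.
\bibitem{ND} G. N. Newsam and C. R. Dietrich, Bounds on the size of nonnegative definite circulant embeddings of positive definite Toeplitz matrices, \emph{IEEE Trans. Inform. Theory}, 40 (1994), 1218--1220.
\bibitem{Ng} M. K. Ng, Circulant and skew-circulant splitting methods for Toeplitz systems, \emph{J. Comput. Appl. Math.}, 159 (2003), 101--108.
\bibitem{Rudin} W. Rudin, The extension problem for positive-definite functions, \emph{Illinois J. Math.}, 7 (1963), 532--539.
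\bibitem{Spingarn} J. E. Spingarn, Partial inverse of a monotone operator, \emph{Appl. Math. Optim.}, 10 (1983), 247--265.
\bibitem{WC} A. T. A. Wood and G. Chan, Simulation of stationary Gaussian processes in $[0,1]^d$, \emph{J. Comput. Graph. Statist.}, 3 (1994), 409--432.
\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
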